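# THE SIZE OF COMPOSED APPROXIMATIONS OF SMOOTH STRONGLY CONVEX MULTIOBJECTIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $s$ strongly convex functions of $n$ variables with Hölder smoothness $r\ge2$, we approximate them within $\varepsilon$ on a ball by composing polyhedral convex, componentwise increasing maps. For fixed $n$, $r$ and fixed convexity and smoothness constants, we prove that
$$s+\sqrt s\,\varepsilon^{-\frac n{2r}}+s\,\varepsilon^{-\frac nr+\frac{2n}{n+3}}$$
affine pieces suffice, up to a power of $\log(s/\varepsilon)$, with polylogarithmic depth. Up to such a power, this is optimal in the worst case among compositions of polylogarithmic depth, and the first two terms are necessary at every depth. For one strongly convex function with Lipschitz gradient, the classical exponent $n/2$ drops to $n/4$ for $n\le5$ and to $n(n-1)/(2n+6)$ for $n\ge6$. We also obtain a multiobjective dual, with one multiplier per piece, whose gap is at most $\varepsilon$ at every efficient solution.

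*Key words and phrases:* composed convex functions, polyhedral approximation, multiobjective duality, input convex networks.

*Mathematics Subject Classification:* 90C25, 90C29, 41A25, 52A27.

## 1. Introduction

A convex, componentwise increasing function of convex functions is convex. This rule underlies the conjugate duality of Boţ, Vargyas and Wanka [6] for problems $\text{v-min}\,f(F(x))$, in which several objectives share one inner function. It is also the basis of multi-composed optimization [17], disciplined convex programming [9] and input convex neural networks [1]. The dual in [6] has separate variables for the inner and outer functions, so its size is governed by that of the composition. The theory takes this composition as given. We ask how large it has to be when the objectives do not come in composed form.

We consider the problem
$$(P)\qquad \operatorname*{v-min}_{x\in X}\ \big(\varphi_1(x),\dots,\varphi_s(x)\big)^T,$$
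where $X$ is a nonempty closed convex subset of the unit ball $B\subset\mathbf R^n$ and the $\varphi_i$ are strongly convex, of smoothness $r\ge2$. We approximate them on $B$ by applying the composition rule repeatedly to polyhedral functions, and we count the affine pieces used. Without composition, that is, with maxima of affine functions, each objective needs of order $\varepsilon^{-n/2}$ pieces, however smooth it is. This is the rate of classical polytope approximation [8], which also governs outer approximation in vector optimization [2].

Our aim is to find the rate with composition. Put
$$\beta=\frac{2n}{n+3},\qquad \mathcal N=s+\sqrt s\,\varepsilon^{-n/(2r)}+s\,\varepsilon^{\beta-n/r}.\tag{1}$$
Up to logarithmic factors, $\mathcal N$ pieces suffice (Theorem 3.1), and in the worst case they are necessary at polylogarithmic depth (Theorem 4.1). The restriction on the depth concerns only the last term. For one objective the exponent changes its form at $n=4r-3$. Up to this dimension it equals $n/(2r)$, which for integer $r$ is the exponent achieved by ReLU networks with weights of both signs [12]. Beyond this dimension, the monotonicity assumption of [6] costs a power of $1/\varepsilon$ at polylogarithmic depth.

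Approximations of logarithmic size are known for special functions, by Ben-Tal and Nemirovski [4] for the Euclidean norm and by Yarotsky [18] for the square. Savings of a square root are known for extended formulations of random polytopes [11] and for virtual extended formulations of polygons [5]. These constructions, like that of [12], use auxiliary variables or subtraction, and the composition rule allows neither. Lower bounds for monotone and input convex networks appear in [3] and [10]. We know of no earlier bound below $\varepsilon^{-n/2}$ for convex compositions that covers the whole class considered here.

Both bounds rest on the fact that, at accuracy $\varepsilon$, a non-negative combination of given convex functions can carry about $\varepsilon^{-\beta}$ bits. The exponent $\beta$ is that of the approximation of zonoids by zonotopes, due to Bourgain and Lindenstrauss [7] and Matoušek [14]. The construction stores random signs in sums of convex ridge functions and splits tables in the manner of Lupanov [13]. The lower bound combines a stability property of convex compositions with Maurey's sampling argument [15] and with counting, as in [16].

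Section 2 fixes the model and constructs some elementary functions. Sections 3 and 4 prove the upper and the lower bound. Section 5 derives the dual problem, and Section 6 treats the cases of one and of many objectives.

## 2. Notations and preliminary results

Let $|\cdot|$ be the Euclidean norm and $q(x)=|x|^2/2$. Fix $n\ge1$, a real number $r\ge2$ and $0<\mu<M$. Positive constants $c,C$ depend only on these numbers and may change from line to line. Throughout, $0<\varepsilon\le1/3$ and $\Lambda=\log(s/\varepsilon)$.

DEFINITION 2.1. The class $\mathcal C^r$ consists of the functions $\varphi:\mathbf R^n\to\mathbf R$ such that

(i) $\varphi-\mu q$ is convex;

(ii) the partial derivatives of orders $2,\dots,\lceil r\rceil-1$ are bounded by $M$;

(iii) those of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $M$.

Thus $\mathcal C^2$ is the usual class of strongly convex functions with Lipschitz gradient.

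DEFINITION 2.2. A *composition of depth $L$* is a finite family of functions $V_j$, called *nodes*. Each node has a level in $\{1,\dots,L\}$ and the form
$$V_j(x)=\max_{p\in P_j}U_p(x),\qquad U_p(x)=a_p^Tx+b_p+\sum_i w_{pi}V_i(x),\qquad w_{pi}\ge0,$$
where only nodes of lower level occur in the sum. The $U_p$ are the *pieces*, and their number $N=\sum_j|P_j|$ is the *size*. The composition *$\varepsilon$-approximates* $\varphi_1,\dots,\varphi_s$ if each $\varphi_i$ is within $\varepsilon$ of some node, uniformly on $B$.

REMARK 2.1. The nodes are components of $f^L\circ\dots\circ f^1\circ F$, where $F(x)=(x,-x)$ and $f^l$ copies its arguments and appends the nodes of level $l$. Each $f^l$ is polyhedral convex and componentwise increasing, so all nodes and pieces are convex. The size counts pieces, which become dual multipliers in Section 5. It does not count non-zero weights.

We write $\widetilde O(a)$ for a quantity bounded by $C\Lambda^Ca$. In this section and the next we assume that $\Lambda$ exceeds a suitable constant, which is achieved by dividing $\varepsilon$ by a constant. A number is *moderate* if it is bounded by a fixed power of $s/\varepsilon$, and *negligible* if it is $O(e^{-c\Lambda^2})$. A moderate multiple of a negligible number is negligible. We write $u\approx v$ if $u-v$ is uniformly negligible, on $B$ unless another set is indicated.

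DEFINITION 2.3. A composition *provides* a function $u$ *at curvature* $\kappa\ge0$ if it has a node $V\approx\kappa q+u$.

The function $u$ need not be convex. Our first lemma is a monotone form of the doubling ideas in [4] and [18]. Let $\zeta(t)=\max_{|w|\le1}(wt-w^2/2)$, so that $\zeta(t)=t^2/2$ on $[-1,1]$.

LEMMA 2.1. (a) *If two nodes are within $\delta$ of $\kappa q+u$ and $\kappa q-u$, then $O(j)$ further pieces give a node within $\delta+4^{-j}$ of $\kappa q+\zeta(u)$.*

(b) *If $\ell_1,\ell_2$ are affine, then $O(j)$ pieces approximate $(\ell_1^2+\ell_2^2)^{1/2}$ with relative error $O(4^{-j})$.*

PROOF. (a) Let $E_j$ and $O_j$ be the maxima of $\kappa q+wu-w^2/2$ over the even and the odd multiples $w$ of $2^{-j}$ in $[-1,1]$, respectively. Then $E_0$ is the mean of the two functions $\kappa q\pm u$, and $O_0$ is their maximum minus $1/2$. The two maxima are attained at neighbouring values of $w$, so
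$$E_{j+1}=\max\{E_j,O_j\},\qquad O_{j+1}=\tfrac12(E_j+O_j)+\tfrac18\,4^{-j}.$$
These operations do not increase uniform errors, and $E_{j+1}$ is within $4^{-j}/8$ of $\kappa q+\zeta(u)$.

(b) For $j\ge1$, let $E_j$ and $O_j$ be the maxima of $\ell_1\cos\theta+\ell_2\sin\theta$ over the even and the odd multiples $\theta$ of $\pi2^{-j}$. For the same reason as before, $E_{j+1}=\max\{E_j,O_j\}$ and $O_{j+1}=(E_j+O_j)/(2\cos(\pi2^{-j-1}))$. The relative error of $E_{j+1}$ is at most $1-\cos(\pi2^{-j-1})$. □

Part (a), with $\kappa=0$ and affine $u$, shows that $O(\Lambda^2)$ pieces approximate any convex quadratic with moderate coefficients up to a negligible error. We always include a node $\approx q$. Then the following rules hold, for moderate coefficients and curvatures.

- The curvature at which a function is provided can be raised.
- One piece provides a non-negative combination of provided functions, at the same combination of their curvatures.
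- The maximum of $k$ provided functions is provided by $k$ pieces, at the largest of their curvatures.

We call the functions $\pm\cos\omega^Tx$ and $\pm\sin\omega^Tx$ *waves*.

LEMMA 2.2. *If $|\omega|$ is moderate, a composition of size $\widetilde O(1)$ and depth $O(\Lambda^4)$ provides the four waves of frequency $\omega$ at curvature $2|\omega|^2$.*

PROOF. Let $J=\lceil\Lambda^2\rceil$, $\gamma=1/\cos(\pi/4J)$, $\omega_j=2^{j-J}\omega$ and $\kappa_j=(4\gamma)^j|\omega_0|^2$. For $j=0,\dots,J$ we construct nodes within $\delta_j$ of
$$\kappa_jq+\cos(\omega_j^Tx+\theta),\qquad \theta\in\tfrac{\pi}{2J}\mathbf Z.$$
Lemma 2.1(a) is used with accuracy $8^{-J}$, also for quadratics. For $j=0$, the second order Taylor polynomial at the origin is convex. Approximating it gives $\delta_0\le m8^{-J}$ with a moderate $m$.

A cosine of frequency $\omega_j$ and arbitrary phase is a non-negative combination of the two with neighbouring phases in $\frac\pi{2J}\mathbf Z$, and the coefficients have sum at most $\gamma$. So it is available at curvature $\gamma\kappa_j$. For $u=\cos(\omega_j^Tx+\theta/2)$ we have $\cos(\omega_{j+1}^Tx+\theta)=4\zeta(u)-1$. Lemma 2.1(a) therefore gives the next stage, with $O(J)$ additional levels and, after enlarging $m$ once, $\delta_{j+1}\le4\gamma\delta_j+m8^{-J}$. As $\gamma^J\le2$, we obtain $\kappa_J\le2|\omega|^2$ and $\delta_J\le4m2^{-J}$. □

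LEMMA 2.3. (a) *There is a real radial function $\Psi$ whose Fourier transform is bounded by $C$ and supported in $\Lambda^2B$, and which differs negligibly on $\mathbf R^n$ from a function with values in $[0,1]$ that equals $1$ for $|x|\le1/8$ and $0$ for $|x|\ge1/2$.*

(b) *There is a trigonometric polynomial $\chi$ of period $8$ and degree $\widetilde O(1)$ which differs negligibly from a function with values in $[-1,0]$ that equals $0$ for $|t|\le1/2$ and $-1$ for $1\le|t|\le4$.*

(c) *A real power series $\sum c_\alpha t^\alpha$ in at most $n$ variables with $|c_\alpha|\le8^{-|\alpha|}$ differs negligibly, for $\max_i|t_i|\le1$, from a trigonometric polynomial of period $8$ in each variable, degree $\widetilde O(1)$ and supremum norm at most $C$.*

PROOF. Consider the indicator of $B/4$, the $8$-periodic function equal to $0$ for $|t|\le3/4$ and to $-1$ for $3/4<|t|\le4$, and the $8$-periodic triangle wave equal to $t$ on $[-2,2]$. Convolve each with a Gaussian of standard deviation $1/\Lambda$ and discard the frequencies above $\Lambda^2$. The discarded part is negligible, and so is the Gaussian tail beyond any fixed distance. This gives $\Psi$, $\chi$ and a trigonometric polynomial $\tau$ with $|\tau|\le3$ and $\tau(t)\approx t$ on $[-1,1]$. For (c), truncate the series at $|\alpha|\le\Lambda^2$ and substitute $\tau(t_i)$ for $t_i$. □

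## 3. Construction of the composed functions

We first construct inner functions which do not depend on the objectives and from which a single piece can read off about $H^{-n}$ signs. A set is *$H$-separated* if its points have mutual distances at least $H$.

LEMMA 3.1. *Let $0<H\le1$ with $1/H$ moderate. There is a composition of size $\widetilde O(H^{-n})$ and depth $O(\Lambda^4)$ with the following property. For every $H$-separated set $Z\subset2B$ and for more than half of the vectors $\xi\in\{-1,1\}^Z$, two further pieces provide $T_\xi$ and $-T_\xi$ at curvature $\widetilde O(H^{-(n+3)/2})$, where*
$$T_\xi(x)=\sum_{z\in Z}\xi_z\Psi\Big(\frac{x-z}H\Big).$$

PROOF. *Directions.* Fourier inversion in polar coordinates writes $\Psi(x)$ as the mean of $g(v^Tx)$ over the unit vectors $v$, where
$$g(t)=\int_{-\Lambda^2}^{\Lambda^2}\gamma(\tau)e^{i\tau t}\,d\tau$$
and $\gamma$ is real, even and $\widetilde O(1)$. Let $m=\lceil20\Lambda^2/H\rceil$. For $|x|\le3$, Taylor's formula shows that $v\mapsto g(v^Tx/H)$ differs negligibly on the sphere from a polynomial of degree $m$. The restrictions of these polynomials to the sphere form a space of dimension $O(m^{n-1})$. By Carathéodory's theorem, their means are reproduced by $O(m^{n-1})$ directions $v$ with positive weights $\nu_v$ of sum one. Hence
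$$T_\xi(x)\approx\sum_v\nu_vG_v(v^Tx),\qquad G_v(t)=\sum_z\xi_z\,g\Big(\frac{t-v^Tz}H\Big),\qquad \sum_v\nu_v(v^Tx)^2=\frac{|x|^2}n.\tag{2}$$

*Offsets.* Put $a=H/\Lambda^3$, $\delta=a/\Lambda^2$ and $\sigma(t)=\frac12\sqrt{t^2+a^2}$. Then $\sigma''(t)=a^{-1}p(t/a)$, where $p(t)=\frac12(1+t^2)^{-3/2}$ is a probability density. Its Fourier transform satisfies $\widehat p(0)=1$ and, by a shift of the contour, $|\widehat p(\tau)|\le Ce^{-|\tau|/2}$. Poisson summation therefore gives, for real $t$ and $|\omega|\le\Lambda^2/H$,
$$\delta\sum_{b\in\delta\mathbf Z}e^{i\omega b}\sigma''(t-b)\approx\widehat p(a\omega)e^{i\omega t},$$
and here $\widehat p(a\omega)\ge1/2$. Define
$$k(t)=-\int_{-\Lambda^2}^{\Lambda^2}\frac{\tau^2\gamma(\tau)}{\widehat p(a\tau/H)}e^{i\tau t}\,d\tau,\qquad k_v(b)=H^{-2}\sum_z\xi_z\,k\Big(\frac{b-v^Tz}H\Big).$$
For every moderate $\kappa$ we obtain
$$\kappa\pm G_v''(t)\approx\delta\sum_{b\in\delta\mathbf Z}\big(\kappa\pm k_v(b)\big)\sigma''(t-b).\tag{3}$$

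*Positivity.* By Plancherel's theorem,
$$\sum_{l\in\mathbf Z}\sup_{[l,l+1]}k^2\le2\int(k^2+k'^2)=\widetilde O(1).$$
A slab of width $H$ contains $O(H^{1-n})$ points of $Z$. Thus the coefficients of the $\xi_z$ in $k_v(b)$ have Euclidean norm at most $\Sigma=\widetilde O(H^{-(n+3)/2})$, uniformly in $Z$, $v$ and $b$. Put $\kappa=\Lambda\Sigma$. For uniformly random $\xi$, Hoeffding's inequality gives $\Pr(|k_v(b)|>y\kappa)\le2e^{-y^2\Lambda^2/2}$. Summing over $v$ and $b$, we see that, except with negligible probability,
$$|k_v(b)|\le\kappa\max\{1,|b|/10\}\qquad\text{for all }v,b.$$

Fix such a $\xi$. The terms of (3) with $|b|\le10$ have non-negative coefficients. The sum of the other terms is holomorphic and $O(\kappa)$ on the complex disc $|t|\le8$. Integrate (3) twice, and apply Cauchy's estimates and Lemma 2.3(c) to this remainder. By (2), each of the functions $\frac\kappa nq\pm T_\xi$ is, up to a negligible error, the sum of

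- an affine function;
- a non-negative combination of the functions $\sigma(v^Tx-b)$, $b\in\delta\mathbf Z$, $|b|\le10$;
- a non-negative combination, of total weight $\widetilde O(\kappa)$, of waves with frequencies $\frac\pi4jv$, $1\le j\le\widetilde O(1)$.

The list of these functions does not depend on $Z$ or $\xi$ and has $\widetilde O(H^{-n})$ members. Lemmas 2.1(b) and 2.2 supply all of them, and the waves add $\widetilde O(\kappa)$ to the curvature. □

We say that $u:\mathbf R^n\to\mathbf R$ is *of type $(A,h)$* if $|\partial^\alpha u|\le Ah^{-|\alpha|}$ for all multi-indices $\alpha$. By Bernstein's inequality for band-limited functions, this holds if $|u|\le A$ and the Fourier transform of $u$ is supported in $h^{-1}B$.

PROPOSITION 3.1. *Let $0<h\le H\le1$ with $1/h$ moderate. Any $s$ functions of type $(1,h)$ are provided at curvature $\widetilde O(h^{-2}+H^{-(n+3)/2})$ by a composition of size $\widetilde O(H^{-n}+s(H/h)^n)$ and depth $O(\Lambda^4)$.*

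PROOF. Decreasing $h$ by a bounded factor, we may assume that $H=8\cdot2^mh$ for an integer $m$ with $2^m\ge\sqrt n$. Let $u$ be one of the functions and let $z\in h\mathbf Z^n$. The Taylor coefficients of $t\mapsto u(z+ht)$ are at most $1/\alpha!\le C8^{-|\alpha|}$ in absolute value. By Lemma 2.3(c), on the cube $Q_z=z+[-h,h]^n$ the function $u$ is $\approx$ a combination, with bounded coefficients, of $\widetilde O(1)$ waves. Their frequencies are $\widetilde O(1/h)$ and do not depend on $u$ or $z$. Expand each coefficient as $C\sum_{j\ge1}\pm2^{-j}$ and keep $\lceil\Lambda^2\rceil$ terms. This gives
$$u\approx\sum_l\gamma_l\,\xi_{lz}\,v_l\quad\text{on }Q_z,$$
with $\widetilde O(1)$ terms, where the waves $v_l$ and the weights $0<\gamma_l\le C$ are fixed. Only the signs $\xi_{lz}$ depend on $u$ and $z$.

Split $h\mathbf Z^n$ into $(H/h)^n$ cosets of $H\mathbf Z^n$. Consider a coset $z^0+H\mathbf Z^n$, and let $Z$ be its intersection with $2B$. The sign vectors admitted by Lemma 3.1 form more than half of the group $\{-1,1\}^Z$. Hence, for each $l$, the vector $(\xi_{lz})_{z\in Z}$ is a componentwise product $\xi'\xi''$ of two admitted vectors. With $O(1)$ pieces we provide
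$$R_l=\max_{e',e''\in\{-1,1\}}\big(e'T_{\xi'}+e''T_{\xi''}+e'e''v_l\big)-2.$$
We have $|R_l|\le6$ on $B$. On $Q_z\subset z+HB/8$ we have $T_{\xi'}\approx\xi'_z$ and $T_{\xi''}\approx\xi''_z$. There, up to negligible errors, the choice $e'=\xi'_z$, $e''=\xi''_z$ gives $2+\xi_{lz}v_l\ge1$ in the bracket, and the other choices give at most $1$. So $R_l\approx\xi_{lz}v_l$ on $Q_z$.

To select the cubes of the coset, put
$$\Pi(x)=\sum_{i=1}^n\sum_{j=0}^m\chi\big(2^{-j}(x_i-z_i^0)/h\big).$$
This function is $H$-periodic in each variable. Up to negligible errors it is non-positive, vanishes on the cubes $z+[-h/2,h/2]^n$ for $z\in Z$, and is at most $-1$ on $B\setminus\bigcup_{z\in Z}Q_z$. The last assertion holds because $1\le|t|\le4\cdot2^m$ implies $1\le2^{-j}|t|\le4$ for some $0\le j\le m$. Moreover, $\Pi$ is a combination, with bounded non-negative coefficients, of $\widetilde O(1)$ fixed waves of frequency $\widetilde O(1/h)$.

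Thus $\widetilde O(1)$ pieces provide
$$\sum_l\gamma_lR_l+\Big(1+6\sum_l\gamma_l\Big)\Pi$$
at the asserted curvature. Up to negligible errors, this function is at most $u$ on $B$ and equals $u$ on the cubes $z+[-h/2,h/2]^n$, $z\in Z$. The maximum over all cosets is therefore $\approx u$. The waves and the composition of Lemma 3.1 are shared by all cosets and all $s$ functions, which gives the size. □

COROLLARY 3.1. *There is $C_0=C_0(n)$ with the following property. Let $K$ be a constant, and let*
$$\eta\ge\Lambda^{-K},\qquad \Lambda^{-K}\varepsilon^{1/r}\le h\le1,\qquad 0<A\le\min\{\eta h^2,\Lambda^Kh^r\}.$$
*Then any $s$ functions of type $(A,h)$ are provided at curvature at most $\eta\Lambda^{C_0}$ by a composition of size $\widetilde O(\mathcal N)$ and depth $O(\Lambda^4)$. The implied constants may depend on $K$.*

PROOF. Define $H_1$ by $H_1^{-n}=\sqrt s\,\varepsilon^{-n/(2r)}$, and apply Proposition 3.1 with
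$$H=\max\{h,\ H_1,\ (A/\eta)^{2/(n+3)}\}\le1.$$
Then $A(h^{-2}+H^{-(n+3)/2})\le2\eta$ and $H^{-n}\le\mathcal N$. Also
$$s(H/h)^n\le s+sH_1^nh^{-n}+s\Lambda^{2K\beta}h^{r\beta-n}=\widetilde O(\mathcal N),$$
whatever the sign of $r\beta-n$. □

THEOREM 3.1. *Any $\varphi_1,\dots,\varphi_s\in\mathcal C^r$ are $\varepsilon$-approximated by a composition of size at most $C\Lambda^C\mathcal N$ and depth at most $C\Lambda^4$.*

PROOF. After scaling we may assume that $\mu=2$. Let $\varphi$ be one of the objectives and put $\psi=\varphi-q$, so that $\psi-q$ is convex. It suffices to provide, at curvature $1$, a function within $\varepsilon/2$ of $\psi$. We treat the $s$ objectives in parallel, using Corollary 3.1 only $\widetilde O(1)$ times and $\widetilde O(1)$ other pieces per objective.

*The case $r>2$.* Let $r'=\min\{r,3\}$, and let $\rho$ be a negative power of $\Lambda$, to be fixed below. Cover $B$ by $O(\rho^{-n})$ balls $z+\rho B/2$. Let $p_z$ be the quadratic Taylor polynomial of $\psi$ at $z$. Let $W_z$ be the cube with centre $z$ and side $2\rho$ whose edges are parallel to orthonormal eigenvectors of $\nabla^2\psi(z)$. For $w\in W_z$ and all $x$, Taylor's formula and strong convexity give
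$$p_z(w)+\nabla p_z(w)^T(x-w)\le\psi(x)-\tfrac12|x-w|^2+C\rho^{r'}+C\rho^{r'-1}|x-w|\le\psi(x)+C_1\rho^{r'}.$$
Consequently
$$K_z(x)=\max_{w\in W_z}\big(p_z(w)+\nabla p_z(w)^T(x-w)\big)-C_1\rho^{r'}$$
satisfies $K_z\le\psi$ everywhere and $K_z=p_z-C_1\rho^{r'}$ on $W_z$. It is an affine function plus a positive combination of $n$ functions $\zeta(\ell)$ with $\ell$ affine. So Lemma 2.1 provides it at curvature $0$.

Fix a smooth function $0\le\vartheta\le1$ supported in the interior of $B$ and equal to $1$ on $B/2$. Put $u_z=\vartheta((\cdot-z)/\rho)\,(\psi-K_z)$. Then
$$\psi=\max_z(K_z+u_z)\quad\text{on }B,\tag{4}$$
and $t\mapsto u_z(z+\rho t)$ has Hölder norm $O(\rho^{r'})$ of order $r$.

Take a real even Schwartz kernel whose Fourier transform is supported in $B$ and equals $1$ near the origin. Let $J_h$ denote convolution with this kernel at scale $h$. Its moments of positive order vanish, so
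$$|u_z-J_hu_z|\le C\rho^{r'}\min\{1,(h/\rho)^r\}.$$
Telescope over the dyadic $h$ from $1$ down to about $\rho\varepsilon^{1/r}$. Up to an error $C\rho^{r'}\varepsilon\le\varepsilon/2$, this writes $u_z$ as a sum of $O(\Lambda)$ functions of types $(A_h,h)$ with
$$A_h\le C\min\{\rho^{r'-2}h^2,\ \rho^{r'-r}h^r\}.$$
Corollary 3.1 provides the sum at curvature $C\Lambda^{C_0+1}\rho^{r'-2}$. Choose $\rho$ so that this is at most $1$, and use (4).

*The case $r=2$.* Now localization does not reduce the curvature, and we refine the slopes instead. Let $M'\ge1$ be a Lipschitz constant of $\nabla\psi$. The Young–Fenchel gap $S(x,y)=\psi(x)+\psi^*(y)-x^Ty$ satisfies
$$\frac1{2M'}|y-\nabla\psi(x)|^2\le S(x,y)\le\frac12|y-\nabla\psi(x)|^2.\tag{5}$$
Put $S_Y=\min_{y\in Y}S(\cdot,y)$. Let $m$ be a power of two comparable with a large power of $\Lambda$. For $h=1/m,1/(2m),\dots$ and each of the $m^n$ cosets $Y$ of $mh\mathbf Z^n$ in $h\mathbf Z^n$, we provide a function $G_Y$ such that
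$$\min\{\psi-G_Y,\,nh^2\}=\min\{S_Y,\,nh^2\}\quad\text{on }B.\tag{6}$$
For $h=1/m$ take $G_Y(x)=\max_{y\in Y}(x^Ty-\psi^*(y))$. By (5), only $O(1)$ of these pieces are active on $B$.

Assume (6) for $h$. Let $Y$ be a coset of $mh\mathbf Z^n$ in $\frac h2\mathbf Z^n$, and choose $e\in\{0,h/2\}^n$ such that $Y_\pm=Y\pm e\subset h\mathbf Z^n$. As $\nabla\psi^*$ is $1$-Lipschitz,
$$c_y:=\tfrac12\big(\psi^*(y+e)+\psi^*(y-e)\big)-\psi^*(y)\in[0,nh^2/8].$$
The points $x_y=\nabla\psi^*(y)$, $y\in Y$, are $R$-separated, where $R=mh/M'\le1$. The function
$$\sum_{x_y\in2B}c_y\Psi\big((x-x_y)/R\big)$$
is of type $(nh^2/4,R/\Lambda^2)$. On $B$ it differs negligibly from a function $u$ with $0\le u\le nh^2/8$ and $u=c_y$ on $x_y+RB/8$. Corollary 3.1 provides $u$ at curvature $C\Lambda^{C_0+4}m^{-2}$. Set
$$G_Y=\tfrac12(G_{Y_+}+G_{Y_-})+u.$$

We claim that (6) holds for this $G_Y$ with $nh^2/4$ in place of $nh^2$. Let $x\in B$ be a point where $S_Y$ or $\psi-G_Y$ is less than $nh^2/4$. We have the identities
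$$S(x,y+e)+S(x,y-e)=2S(x,y)+2c_y,$$
$$(\psi-G_{Y_+})+(\psi-G_{Y_-})=2(\psi-G_Y)+2u,$$
in which all terms on the left are non-negative. Together with (6), they show in either case that
$$\psi(x)-G_{Y_\pm}(x)=S_{Y_\pm}(x)<nh^2.$$
By (5), the minimizers in $Y_+$ and $Y_-$ lie within $Ch$ of $\nabla\psi(x)$. Since $m$ is large, they are $y+e$ and $y-e$ for one and the same $y\in Y$. Furthermore $S_Y(x)=S(x,y)$ and $|x-x_y|\le Ch\le R/8$. Thus $u(x)=c_y$, and the two identities give $\psi(x)-G_Y(x)=S_Y(x)$. This proves the claim.

A coset of $m\frac h2\mathbf Z^n$ is a union of $2^n$ such sets $Y$. The maximum of their functions $G_Y$ satisfies (6) for $h/2$.

After $O(\Lambda)$ steps we have $nh^2\le\varepsilon$. Then (5) and (6) give $0\le\psi-\max_YG_Y\le nh^2/8$. Each step adds $O(1)$ levels, a negligible error and $C\Lambda^{C_0+4}m^{-2}$ to the curvature. For a suitable $m=\widetilde O(1)$ the total curvature is at most $1$. □

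## 4. Optimality of the size

The weights of a composition can be arbitrarily large, so rounding errors might seem to grow exponentially with the depth. We show that convexity limits the growth to a linear one.

Let $m(V)$ be the mean of $V$ over $B$ minus $V(0)$. This functional is linear, vanishes on affine functions, and is positive on convex functions that are not affine on $B$. Given a composition, absorb the nodes that are affine on $B$ into the affine parts of later pieces. From every other node subtract a supporting affine function at the origin, divide by $m(V)$, and adjust the pieces accordingly. The result, which we call *normalized*, is a composition of no larger size or depth whose nodes satisfy
$$V_j\ge0\ \text{ on }B,\qquad V_j(0)=0,\qquad m(V_j)=1.$$
By convexity, they are bounded by $C$ on $3B/4$ and $C$-Lipschitz on $B/2$.

Fix a nonempty finite set $Z\subset B/4$. Call a piece *used* if it attains the maximum in its node at some point of $Z$. A used piece is non-negative at that point and at most $C$ on $3B/4$. Its subgradients at that point are therefore bounded, and it is at least $-C$ on $B$. Its mean over $B$ is at most $1$. Hence
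$$\sum_iw_{pi}=m(U_p)\le C,\qquad |a_p|+|b_p|\le C\qquad\text{for all used pieces}.\tag{7}$$

Let $0<H\le1/(4\sqrt n)$, and let $I$ denote multilinear interpolation on the grid $H\mathbf Z^n$. For a convex function $V$ put $\Delta V=IV-V\ge0$. On $Z$ we have $\Delta V_j\le CH$.

LEMMA 4.1. *Consider a normalized composition of depth $L$, a point $x\in Z$ and $\theta_1,\theta_2\ge0$ with $L(2\theta_1+\theta_2)\le1$. Evaluate the composition at $x$, omitting the unused pieces and adding to each used piece an error $t_p$ with*
$$|t_p|\le\theta_1+\theta_2\Delta U_p(x).\tag{8}$$
*Then the resulting node values $\widehat V_j$ satisfy*
$$|\widehat V_j-V_j(x)|\le L\big(C\theta_1+\theta_2\Delta V_j(x)\big).$$

PROOF. As a function of the error vector, $\widehat V_j=\Phi_j(t)$ is convex and componentwise increasing, and $\Phi_j(0)=V_j(x)$.

Let $\nu$ be a probability measure on $B$ with barycentre $x$. Suppose that $t$ is supported on one level $l$ and that
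$$U_p(x)+t_p\le\int V_j\,d\nu\qquad\text{for the used pieces }p\in P_j\text{ of level }l.$$
Then $\Phi_j(t)\le\int V_j\,d\nu$ for all nodes. Below level $l$ this is Jensen's inequality, and on level $l$ it is the assumption. Above level $l$ it follows by induction, since
$$a_p^Tx+b_p+\sum_iw_{pi}\Phi_i(t)\le\int U_p\,d\nu\le\int V_j\,d\nu.$$

We use two measures. For the interpolation weights at $x$, the admissible errors include $t_p=\Delta U_p(x)$ on level $l$. These errors therefore raise $\Phi_j$ by at most $\Delta V_j(x)$. The second measure is the mean of the uniform distribution on $B$ and the point mass at $2x$. For it,
$$\int V_j\,d\nu-V_j(x)=\tfrac12+\tfrac12V_j(2x)-V_j(x)\in[\tfrac12,C].$$
So the errors $t_p=1/2$ on level $l$ raise $\Phi_j$ by at most $C$.

By (8), both $t$ and $-t$ are dominated by a convex combination of $0$ and these $2L$ error vectors, in which the latter have weights $\theta_2$ and $2\theta_1$, respectively. This bounds $\Phi_j(\pm t)-\Phi_j(0)$ from above. The lower bound follows from $\Phi_j(t)+\Phi_j(-t)\ge2\Phi_j(0)$. □

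THEOREM 4.1. *For all $s\ge1$ and $0<\varepsilon\le c$ there are $\varphi_1,\dots,\varphi_s\in\mathcal C^r$ such that, for every $L$, every composition of depth $L$ that $\varepsilon$-approximates them has size*
$$N\ge c\left(s+\frac{\sqrt s\,\varepsilon^{-n/(2r)}}{\sqrt\Lambda}+\frac{s\,\varepsilon^{\beta-n/r}}{L^2\Lambda^2}\right).$$

PROOF. Let $h=C_2\varepsilon^{1/r}$ and $Z=h\mathbf Z^n\cap B/4$, so that $|Z|\ge c\varepsilon^{-n/r}$. Fix a smooth $\vartheta$ supported in $B/4$ with $\vartheta(0)=1$. For $\xi\in\{-1,1\}^{\{1,\dots,s\}\times Z}$ put
$$\varphi_i(x)=3i+\frac{\mu+M}2\,q(x)+3\varepsilon\sum_{z\in Z}\xi_{iz}\,\vartheta\Big(\frac{x-z}h\Big).$$
These functions belong to $\mathcal C^r$ if $C_2$ is large and $\varepsilon$ is small.

Suppose that a composition of size $N$ and depth $L$ $\varepsilon$-approximates them. They need different nodes, so $N\ge s$. We may assume that $L\le N\le s\varepsilon^{-n}$, and hence that $\log N=O(\Lambda)$. We describe two ways of encoding $\xi$ by a binary word.

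Normalize the composition and put $H=\varepsilon^{2/(n+3)}$, so that $\varepsilon\le H^2$. The node approximating $\varphi_i$ equals $3i+\ell_i+m_iV_{j(i)}$, where $\ell_i$ is affine with bounded coefficients and $c\le m_i\le C$. Since $\nabla\varphi_i$ is Lipschitz,
$$\Delta V_{j(i)}\le C(H^2+\varepsilon)\le CH^2\quad\text{on }Z.$$
Set
$$\theta_1=\frac{c_1\varepsilon}L,\qquad\theta_2=\frac{c_1\varepsilon}{LH^2},$$
with a small constant $c_1$. By Lemma 4.1, any evaluation on $Z$ with errors satisfying (8) gives the values of $V_{j(i)}$ within $Cc_1\varepsilon$.

Both words record $N$, $L$, the level of each node, the node of each used piece, the indices $j(i)$, and $\ell_i,m_i$ to accuracy $c_1\varepsilon$. This takes $O(N\Lambda)$ bits. Together with an evaluation satisfying (8), these data determine every $\varphi_i(z)$ within $2\varepsilon$, and hence determine $\xi$. We construct such evaluations level by level, applying Lemma 4.1 to the levels already treated.

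*First encoding.* Round all coefficients of the used pieces to multiples of $c\theta_1/N$. The values computed on lower levels are bounded, so $|t_p|\le\theta_1$. By (7), the word has $O(N^2\Lambda)$ bits.

*Second encoding.* Let $p$ be a used piece, and let $W$ be the constant bounding $\sum_iw_{pi}$ in (7). Draw $k$ indices independently, taking $i$ with probability $w_{pi}/W$ and a blank with the remaining probability. Let $\widehat w_i$ be $W/k$ times the number of occurrences of $i$. Record the drawn indices. Record also the values of $U_p-\sum_i\widehat w_iV_i$ on $H\mathbf Z^n\cap B/2$, which are bounded by $C$, to accuracy $\theta_1/2$.

At $x\in Z$, the decoder interpolates the recorded values and adds $\sum_i\widehat w_i\widehat V_i$. The result differs from $a_p^Tx+b_p+\sum_iw_{pi}\widehat V_i$ by a rounding error of at most $\theta_1/2$ and by
$$\sum_i(\widehat w_i-w_{pi})D_i,\qquad D_i=\widehat V_i-IV_i(x).\tag{9}$$
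Lemma 4.1 gives $|D_i|\le2\Delta V_i(x)+CL\theta_1\le CH$. As $\Delta U_p=\sum_iw_{pi}\Delta V_i$, it follows that
$$E:=\sum_iw_{pi}|D_i|\le2\Delta U_p(x)+CL\theta_1.$$
Expression (9) is the deviation from its expectation of a mean of $k$ independent variables, each bounded by $CH$ and of variance at most $CHE$. By Bernstein's tail inequality and a union bound over $Z$, some draw makes its absolute value at most
$$C\sqrt{\frac{HE\Lambda}k}+\frac{CH\Lambda}k\le\frac{\theta_2}2E+\frac{CH\Lambda}{k\theta_2}$$
at all $x\in Z$. Since $L\theta_2\le c_1$, the right side is at most $\theta_2\Delta U_p(x)+\theta_1/2$ for small $c_1$ and
$$k=\Big\lceil\frac{C'H\Lambda}{\theta_1\theta_2}\Big\rceil=O\big(L^2H^3\varepsilon^{-2}\Lambda\big).$$
Thus (8) holds. As $H^3\varepsilon^{-2}=H^{-n}=\varepsilon^{-\beta}$, this word has
$$O\big(N(k+H^{-n})\Lambda\big)=O\big(NL^2\varepsilon^{-\beta}\Lambda^2\big)$$
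bits.

Add one bit to indicate the encoding. Each word determines $\xi$, and there are fewer than $2^{s|Z|}$ words shorter than $s|Z|$. So some $\xi$ has no such short word. For this $\xi$, every approximating composition satisfies both $CN^2\Lambda\ge s|Z|$ and $CNL^2\varepsilon^{-\beta}\Lambda^2\ge s|Z|$. Together with $N\ge s$, this proves the theorem. □

## 5. The multiobjective dual problem

We return to (P), with $\varphi=(\varphi_1,\dots,\varphi_s)^T$ and $\varphi_i\in\mathcal C^r$. Apply Theorem 3.1 with accuracy $\varepsilon/4$ and append $s$ nodes that subtract $\varepsilon/4$. This gives a composition of size $N\le C\Lambda^C\mathcal N$ with nodes satisfying $\varphi_i-\varepsilon/2\le V_{j(i)}\le\varphi_i$ on $B$.

For $\lambda\in\operatorname{int}\mathbf R^s_+$, let $Y_\lambda$ be the set of all $t\in\mathbf R^N_+$ such that
$$\sum_{p\in P_j}t_p=\sum_{i:\,j(i)=j}\lambda_i+\sum_pw_{pj}t_p\qquad\text{for every node }j.$$
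Going down through the levels, one sees that $Y_\lambda$ is a nonempty polytope. With the support function $\delta_X^*$ of $X$, put
$$d(t)=\sum_pt_pb_p-\delta_X^*\Big(-\sum_pt_pa_p\Big).$$
Following the pattern of [6], we define
$$(D)\qquad\operatorname*{v-max}_{(t,\lambda,u)\in\mathcal B}h(t,\lambda,u),\qquad h_i(t,\lambda,u)=\frac{d(t)}{s\lambda_i}+u_i,$$
$$\mathcal B=\{(t,\lambda,u):\ \lambda\in\operatorname{int}\mathbf R^s_+,\ t\in Y_\lambda,\ u\in\mathbf R^s,\ \lambda^Tu=0\}.$$

THEOREM 5.1 (weak duality). *For all $x\in X$ and $(t,\lambda,u)\in\mathcal B$ we have $\lambda^Th(t,\lambda,u)\le\lambda^T\varphi(x)$. In particular, $h(t,\lambda,u)-\varphi(x)\notin\mathbf R^s_+\setminus\{0\}$.*

PROOF. Multiply each inequality $V_j(x)\ge U_p(x)$, $p\in P_j$, by $t_p$ and add. The equations defining $Y_\lambda$ give
$$\sum_i\lambda_iV_{j(i)}(x)\ge\sum_pt_p(a_p^Tx+b_p).\tag{10}$$
The left side is at most $\lambda^T\varphi(x)$, and the right side is at least $d(t)=\lambda^Th(t,\lambda,u)$. □

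THEOREM 5.2. *For every efficient solution $\bar x$ of (P) there is $(t,\lambda,u)\in\mathcal B$ such that*
$$\varphi_i(\bar x)-\varepsilon\le h_i(t,\lambda,u)\le\varphi_i(\bar x),\qquad i=1,\dots,s.$$

PROOF. By separation, $\bar x$ minimizes a convex combination of the objectives over $X$. As $X$ is compact, there are nearby positive weights $\lambda_i$ of sum one for which $\bar x$ is optimal within $\varepsilon/2$.

For each $x$, equality holds in (10) for some $t\in Y_\lambda$: going down through the levels, give the whole weight of each node to a piece that is active at $x$. The minimax theorem therefore yields $t\in Y_\lambda$ with
$$d(t)=\min_{x\in X}\sum_i\lambda_iV_{j(i)}(x).$$
Hence $\varepsilon'=\lambda^T\varphi(\bar x)-d(t)$ lies in $[0,\varepsilon]$. Put $u_i=\varphi_i(\bar x)-\varepsilon'-d(t)/(s\lambda_i)$. Then $\lambda^Tu=0$ and $h_i(t,\lambda,u)=\varphi_i(\bar x)-\varepsilon'$. □

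## 6. Special cases

**6.1. One objective function.** An affine function can stay within $\varepsilon$ of a function in $\mathcal C^r$ only on convex sets of diameter $O(\sqrt\varepsilon)$. So a maximum of affine functions needs at least $c\varepsilon^{-n/2}$ pieces. For compositions, Theorems 3.1 and 4.1 give the following result.

COROLLARY 6.1. *Fix $K\ge5$. As $\varepsilon\to0$, the least size that suffices to $\varepsilon$-approximate every function in $\mathcal C^r$ at depth at most $\log^K(1/\varepsilon)$ is $\varepsilon^{-\alpha}$, up to powers of $\log(1/\varepsilon)$, where*
$$\alpha=\begin{cases}\dfrac n{2r},&n\le4r-3,\\[2mm]\dfrac nr-\dfrac{2n}{n+3},&n>4r-3.\end{cases}$$
*For $n\le4r-3$ the same holds without any bound on the depth.*

For integer $r$, Theorem 1.1 of [12] implies that functions of bounded $C^r$ norm on a cube are approximated within $\varepsilon$ by ReLU networks of bounded depth with $O(\varepsilon^{-n/(2r)}\log(1/\varepsilon))$ neurons. Such a network has the form of Definition 2.2 without the condition $w_{pi}\ge0$. Thus convex compositions of polylogarithmic depth match this exponent exactly when $n\le4r-3$. For $r=2$ the first difference occurs at $n=6$, where the exponent is $3$ for maxima of affine functions, $5/3$ for such compositions and $3/2$ for the networks of [12].

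**6.2. Many objective functions.** When $s$ is large, the cost of the shared inner functions no longer matters, because the second term of (1) is at most $s$ for $s\ge\varepsilon^{-n/r}$.

COROLLARY 6.2. *Fix $K\ge5$ and let $\varepsilon^{-n/r}\le s\le\varepsilon^{-K}$. As $\varepsilon\to0$, the worst-case number of pieces per objective from $\mathcal C^r$, at depth at most $\log^K(1/\varepsilon)$, is $\max\{1,\varepsilon^{\beta-n/r}\}$ up to powers of $\log(1/\varepsilon)$. It is polylogarithmic if and only if $r\ge(n+3)/2$.*

For example, let $n=r=2$. Up to logarithms, an objective costs $\varepsilon^{-1}$ pieces as a maximum of affine functions, $\varepsilon^{-1/2}$ as a composition of its own, and $\varepsilon^{-1/5}$ when it shares its inner functions with $\varepsilon^{-1}$ other objectives.

REMARK 6.1. We have not determined the powers of the logarithm, and we do not know whether the last term of (1) remains necessary at unrestricted depth. Theorem 3.1 uses both smoothness and strong convexity. The optimal exponent for arbitrary Lipschitz convex functions is left open.
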